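# The Price of Ignoring Delays in Asynchronous Federated Policy Gradient: Lower Bounds and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed number $N$ of agents, Lan et al. (2025) report that their AFedPG method finds an $\epsilon$-stationary policy in time $\mathcal O(\bar t\epsilon^{-3.5})$. Here $\bar t=(\sum_i1/t_i)^{-1}$, and $t_i$ is the computation time of agent $i$. Their server adapts every update to its delay. We determine how far this rate extends as $N$ grows, and how much the delays are worth to the server.

We work in the stochastic gradient model, with exponential computation times of arbitrary means and $N\le\epsilon^{-3.5}$. We find the minimax time, up to constant factors, for servers that see the delays and for servers that do not. Delays are worthless for $N\le\epsilon^{-2}$. Beyond that point, ignoring them costs a factor $\Theta((N\epsilon^2)^{1/3})$ for the worst speeds. For global convergence we obtain the corresponding bounds up to one logarithm. We also prove a polynomial separation without exponential times. The lower bounds hold for all randomized servers.

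## 1 Introduction

In asynchronous federated reinforcement learning, an agent uploads a policy gradient whenever it finishes a trajectory, and receives a new policy in return. No agent waits, so gradients arrive every $\bar t$ seconds on average. In exchange, they describe lagged policies. AFedPG (Lan et al., 2025) responds with a lookahead step whose weight depends on the delay.

Later work points in two directions. The best time guarantees come from methods that discard stale gradients, and therefore need to recognize them (Maranjyan et al., 2025; Tyurin et al., 2026). Other analyses show that methods which never read a delay can also tolerate stragglers (Erickson and Johansson, 2026). AFedPG itself never reads a delay when its momentum weight is constant, as in its experiments.

**Challenges:** Existing hard instances do not separate the two kinds of server. Their informative gradients have a new nonzero coordinate, so a fresh gradient announces itself. A server can also choose policies whose gradients act as timestamps. A lower bound must defeat both effects. We ask:

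*What is the best time attainable in the protocol of AFedPG, and how much is lost by a server that cannot see delays?*

Table 1 gives the answer for three families of speeds. Theorem 5.1 covers all speeds.

**Table 1:** Minimax global time to reach a first-order stationary point (FOSP), with exponential computation times.

| Agents | Speeds | Server sees delays | Server does not |
|---|---|---|---|
| $N\le\epsilon^{-2}$ | any | $\Theta(\bar t\epsilon^{-7/2})$ | $\Theta(\bar t\epsilon^{-7/2})$ |
| $\epsilon^{-2}\le N\le\epsilon^{-3.5}$ | equal | $\Theta(\bar tN^{1/2}\epsilon^{-5/2})$ | $\Theta(\bar tN^{2/3}\epsilon^{-13/6})$ |
| $\epsilon^{-2}\le N\le\epsilon^{-3.5}$ | one leader (Section 5) | $\Theta(\bar tN^{1/3}\epsilon^{-17/6})$ | $\Theta(\bar tN^{2/3}\epsilon^{-13/6})$ |

### 1.1 Summary of Contributions

1. **A square law for unlabeled gradients:** Suppose a fraction $q$ of the arrivals is fresh. A server that sees delays gains information at a rate proportional to $q$. We construct instances on which every other server is limited to $q^2$.

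2. **Matching algorithms:** We combine a deconvolution filter with a multiscale lookahead. The resulting method matches both FOSP lower bounds without logarithmic loss.

3. **The end of linear speedup:** With equal speeds, the optimal speedup is linear up to $N\asymp\epsilon^{-2}$. It then grows as $N^{1/2}$ with delays and as $N^{1/3}$ without them.

4. **A separation without exponential times:** Even when one agent has a fixed computation time, stragglers can slow every delay-blind server by a factor $\epsilon\sqrt N$. No such server has the guarantee of Rennala NIGT (Tyurin et al., 2026).

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. Asymptotic notation treats the constants of Appendix A.1 as fixed. It is uniform in $N$ and in the speeds.

## 2 Related Work

**Policy gradient methods:** The lookahead is the implicit gradient transport of Arnold et al. (2019). Cutkosky and Mehta (2020) combined it with normalization, and Fatkhullin et al. (2023) applied it to policies. Its exponent $3.5$ is optimal for one agent with stochastic gradient access (Arjevani et al., 2020).

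**Delay-adaptive methods:** The closest work is Tyurin et al. (2026), which builds on Tyurin and Richtárik (2023). For equal, bounded computation times, it gives the upper bound $\widetilde{\mathcal O}(\bar t(N\epsilon^{-2}+\epsilon^{-3.5}))$ and the oracle lower bound $\Omega(\bar t(N\epsilon^{-1.5}+\epsilon^{-3.5}))$. That lower bound does not distinguish servers by what they observe. It does not apply to exponential times, which are occasionally very short.

**Delay-blind methods:** Erickson and Johansson (2026) prove the bound $\widetilde{\mathcal O}(\bar t(N\epsilon^{-3}+\epsilon^{-4}))$ for clipped asynchronous SGD, without a Lipschitz Hessian. Constant stepsizes are analyzed in arXiv:2612.47628. Attia et al. (2024) give a lower bound specific to fixed-stepsize asynchronous SGD. We know of no earlier wall-clock separation for nonconvex problems that covers all delay-blind servers.

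**Techniques:** Mitliagkas et al. (2016) observed that geometric delays act as momentum, which negative momentum can offset. Our filter extends that idea to unequal speeds. Our dyadic schedule resembles nested variance reduction (Zhou et al., 2018). The lower bound borrows chains from Carmon et al. (2020) and rare large gradients from Arjevani et al. (2023).

## 3 Problem Setup

**Policy gradient oracle:** The goal is to maximize the return $J(\theta)$ of a policy $\pi_\theta$, with $\theta\in\mathbb R^d$. A trajectory of $\pi_\theta$ yields a gradient estimate with law $\mathcal D(\theta)$. This law has mean $\nabla J(\theta)$ and second moment at most $\sigma^2$. The gradient and Hessian of $J$ have Lipschitz constants $L_g$ and $L_h$, and the initial gap is at most $\Delta$. As in the lower bound of Tyurin et al. (2026), the server accesses $J$ only through these estimates.

**Asynchronous protocol:** All agents start with $x_0=0$. At arrival $k\ge1$, agent $I_k$ uploads a new draw $Y_k\sim\mathcal D(x_{k-\delta_k})$. The *source* $k-\delta_k$ is the index of that agent's previous arrival, or $0$ if there is none. The server immediately replies with a parameter $x_k$.

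**Definition 3.1.** (Servers) A *delay-blind* server computes $x_k$ from $Y_1,\dots,Y_k$ and a random seed. A *delay-aware* server also sees $I_1,\dots,I_k$, and hence all delays. Both know the problem constants and $t_1,\dots,t_N$.

With known deterministic times, every delay could be computed in advance. Except in Theorem 5.3, we therefore take the computation times of agent $i$ to be independent exponentials with mean $t_i$. The senders $I_k$ are then i.i.d., with
$$\Pr(I_k=i)=p_i:=\bar t/t_i .$$
The arrival times are independent of the senders. Collecting $K$ gradients takes expected time $K\bar t$.

**Definition 3.2.** (Freshness) Let $B=\sigma^2/\epsilon^2$, and for $n>0$ let
$$q(n)=\sum_{i=1}^Np_i\min\{1,np_i\}.$$
Define $n_{\rm aw}$ and $n_{\rm bl}$ as the unique solutions of
$$n_{\rm aw}\,q(n_{\rm aw})=B,\qquad n_{\rm bl}\,q(n_{\rm bl})^2=B,$$
and write $q_{\rm bl}=q(n_{\rm bl})$. The subscript $*$ stands for either aw or bl.

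Up to a constant factor, $q(n)$ is the long-run fraction of gradients with delay at most $n$.

## 4 Proposed Multiscale Lookahead

**Gradient estimation:** The routine $\mathrm{Est}(x,n)$ replies with $x$ to the next $2n$ arrivals and returns an estimate of $\nabla J(x)$.

A delay-aware server sums the messages whose sender has already appeared in this block. It divides the sum by the expected number of such messages.

A delay-blind server needs a warm-up. Let $K_0$ be the total number of arrivals used by all calls to Est, which is known in advance. The server replies with $0$ to $K_0$ arrivals, averages their messages into $\hat g_0$, and restarts the arrival count. Define power series
$$P(\omega)=\sum_i\frac{p_i^2}{1-(1-p_i)\omega},\qquad b(\omega)=\frac1n\sum_{l<n}\omega^l,\qquad \sum_{l\ge0}w_l\omega^l=\frac{b(\omega)^2}{P(\omega)}.$$
A block ending at arrival $U+1$ returns
$$\mathrm{Est}(x,n)=\hat g_0+\sum_{l=0}^{U-1}w_l\,(Y_{U+1-l}-\hat g_0).\tag{1}$$

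**Multiscale lookahead:** AFedPG transports its gradient estimate from the preceding iterate. We transport it from a parent in a binary tree, so that frequent steps need only crude estimates.

Put $\epsilon_1=\epsilon/300$ and $\rho=\sqrt{\epsilon_1/L_h}$. Let $\ell\ge0$ be the least integer with $\eta:=2^{-\ell}\rho\le\epsilon_1/L_g$, and set
$$\alpha_j=2^{-15j/8},\qquad n_j=\lceil5400^2\,2^{-7j/6}n_*\rceil,\qquad S=2^\ell\lceil\Delta/(\rho\epsilon_1)\rceil .$$

**Algorithm 1: Server.** Set $\theta_0=0$. For $s=0,\dots,S-1$:

1. Let the *level* $j$ of step $s$ be the least $j\ge0$ such that $2^{\ell-j}$ divides $s$.
2. If $j=0$, set $d_s=\mathrm{Est}(\theta_s,n_0)$.
3. Otherwise let $s'=s-2^{\ell-j}$ and set
$$\widetilde\theta_s=\theta_s+\tfrac{1-\alpha_j}{\alpha_j}(\theta_s-\theta_{s'}),\qquad d_s=(1-\alpha_j)d_{s'}+\alpha_j\,\mathrm{Est}(\widetilde\theta_s,n_j).$$
4. Set $\theta_{s+1}=\theta_s+\eta\,d_s/\|d_s\|$, with $0/0=0$.

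Output one of $\theta_0,\dots,\theta_{S-1}$ uniformly at random. The agents run exactly as in AFedPG.

## 5 Convergence Analysis

**FOSP criterion:** The output satisfies $\|\nabla J(\theta)\|\le\epsilon$.

**Global criterion:** The output satisfies $J^\star-J(\theta)\le\epsilon'$, where $J^\star=\sup J$.

Let $K_*$ be the least number of arrivals with which some server of type $*$ meets the criterion with probability $2/3$ on every instance. The minimax global time is $\bar tK_*$.

**Theorem 5.1.** (FOSP) Let Assumption A.1 hold, and put $R=\Delta\sqrt{L_h}\,\epsilon^{-1.5}$. Suppose that $B,R\ge C$ and $1\le L_g/\sqrt{L_h\epsilon}\le B$. For all $N$ and all speeds, Algorithm 1 gives
$$K_*\le CR\,n_* .$$
If $N\le B^2$, then
$$K_{\rm aw}\ge c\min\{R,B\}\,n_{\rm aw},\qquad K_{\rm bl}\ge c\min\{R,q_{\rm bl}B\}\,n_{\rm bl}.$$
In particular, $K_*=\Theta(\epsilon^{-1.5}n_*)$ for small $\epsilon$, all $N\le\epsilon^{-3.5}$, and all speeds.

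The range $N\le\epsilon^{-3.5}$ is the entire range in which the per-agent rate $\epsilon^{-3.5}/N$ of Lan et al. amounts to at least one trajectory.

**Theorem 5.2.** (Global) Let Assumptions A.1 and A.2 hold, and use $\epsilon=\sqrt{2\mu}\,\epsilon'$ in Definition 3.2. For small $\epsilon'$, all $N\le B^2$, and all speeds,
$$\Omega(\epsilon'^{-0.5}n_*)\le K_*\le\mathcal O\big(\epsilon'^{-0.5}n_*\log(1/\epsilon')\big).$$

**Theorem 5.3.** (Fixed leader) Let $\epsilon$ be small and $2B\le N\le B^{3/2}$. There is a random schedule, independent of the trajectories, in which agent 1 always takes exactly $t_1$ seconds and the following holds. For every delay-blind server there is an instance satisfying Assumption A.1 on which, with probability at least $2/3$, no reply sent during the first $\Omega(t_1\sqrt N\epsilon^{-2.5})$ seconds is $\epsilon$-stationary. A delay-aware server needs only $\mathcal O(t_1\epsilon^{-3.5})$ seconds.

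At $N\asymp\epsilon^{-3}$, this lower bound is $\Omega(t_1\epsilon^{-4})$. The stragglers then erase the whole benefit of the lookahead.

**Comparison between the two servers:** By Lemma A.3,
$$1\le n_{\rm bl}/n_{\rm aw}\le2\max\{1,(N/B)^{1/3}\}.$$
For $N\le B$, the same lemma puts both $n_{\rm aw}$ and $n_{\rm bl}$ in $[B,4B]$. For equal speeds and $N\ge B$, we have $q(n)=\min\{1,n/N\}$, so $n_{\rm aw}=(BN)^{1/2}$ and $n_{\rm bl}=(BN^2)^{1/3}$.

The largest ratio is attained, up to a constant, with one leader. Let $N\ge8B$, give agent 1 the share $p=(B/N)^{1/3}$, and split the rest equally. Then $p\le q(n)\le3p$ on $[B/p,B/p^2]$. Hence $n_{\rm aw}\le B/p$ and $B/(9p^2)\le n_{\rm bl}\le B/p^2$. Together with the ratio bound, these values give Table 1.

## 6 Discussions

**Conclusions:** With exponential times, the rate $\bar t\epsilon^{-3.5}$ is optimal for up to $\sigma^2/\epsilon^2$ agents, and it requires no delay information. In larger systems, delay information can save a polynomial factor that no choice of momentum, clipping, or randomization recovers.

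**Limitations and future work directions:**
(i) The lower bounds concern gradient oracles. They do not cover methods that use raw trajectories or Hessian estimates.
(ii) Algorithm 1 relies on exponential times with known means. We have no matching upper bound for Theorem 5.3.
(iii) The global lower bound is proved under Assumption A.2, which is weaker than the domination inequality of Lan et al.
(iv) The constants are not optimized, and we report no experiments.

## A Theoretical Proofs

### A.1 Assumptions

**Assumption A.1.** The gradient of $J$ is $L_g$-Lipschitz, its Hessian is $L_h$-Lipschitz, and $J^\star-J(0)\le\Delta$. For $Y\sim\mathcal D(\theta)$, we have $\mathbb EY=\nabla J(\theta)$ and $\mathbb E\|Y\|^2\le\sigma^2$. The dimension is unrestricted.

**Assumption A.2.** (Gradient domination) Let $\Delta_J=\max\{J^\star-J(0),\epsilon'\}$. Whenever $J^\star-J(\theta)>\epsilon'$,
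$$\|\nabla J(\theta)\|\ge\sqrt{2\mu}\,\min\{J^\star-J(\theta),\Delta_J\}.$$

Lan et al. use $\|\nabla J\|+\epsilon_g\ge\sqrt{2\mu}(J^\star-J)$. This implies Assumption A.2 with $\mu/4$ in place of $\mu$ whenever $\epsilon'\ge2\epsilon_g/\sqrt{2\mu}$.

### A.2 Technical Lemmas

**Lemma A.3.** The function $q$ is nondecreasing, and $q(n/\kappa)\ge q(n)/\kappa$ for $\kappa\ge1$. Moreover,
$$B\le n_{\rm aw}\le n_{\rm bl}\le n_{\rm aw}/q_{\rm bl},\qquad q_{\rm bl}\ge\tfrac12\min\{1,(B/N)^{1/3}\}.$$

*Proof.* The first two claims hold term by term. Since $q\le1$, we have $B\le n_{\rm aw}\le n_{\rm bl}$. Hence $n_{\rm aw}\ge B/q_{\rm bl}=n_{\rm bl}q_{\rm bl}$. By Cauchy–Schwarz,
$$q(n)\ge\sum_i\frac{np_i^2}{1+np_i}\ge\frac n{n+N}.$$
At $n=B/q_{\rm bl}^2$ this reads $Bq_{\rm bl}+Nq_{\rm bl}^3\ge B$. One of the two terms is therefore at least $B/2$. ∎

**Lemma A.4.** The weights in (1) satisfy $\|w\|_2\le3\sqrt2/(q(n)\sqrt n)$.

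*Proof.* Let $|\omega|\le1$. The numbers $1-(1-p_i)\omega$ have positive real parts and imaginary parts of a common sign. Their reciprocals thus lie in one quadrant, and
$$|P(\omega)|\ge\frac1{\sqrt2}\sum_i\frac{p_i^2}{p_i+|1-\omega|}\ge\frac{q(n)}{\sqrt2\,(1+n|1-\omega|)}.$$
So $b^2/P$ is analytic on the closed unit disk. There $|b|\le1$ and $n|1-\omega||b|=|1-\omega^n|\le2$, which gives $|b^2/P|\le3\sqrt2|b|/q(n)$. Parseval's identity finishes the proof, since the coefficients of $b$ have norm $n^{-1/2}$. ∎

### A.3 Key Lemmas

**Lemma A.5.** (Estimation) Each call $\mathrm{Est}(x,n)$ in Algorithm 1 has expected error at most $18\sigma/\sqrt{nq(n)}$ for a delay-aware server, and at most $18\sigma/\sqrt{nq(n)^2}$ for a delay-blind server.

*Proof.* Note that $\|\nabla J\|\le\sigma$.

*Delay-aware.* Let $V$ be the number of messages summed. Each of the last $n$ arrivals of the block is counted with probability at least $\sum_ip_i(1-e^{-np_i})\ge q(n)/2$. Thus $\mathbb EV\ge nq(n)/2$.

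Deleting an arrival lowers $V$ by one if its sender appears elsewhere in the block, and otherwise leaves $V$ unchanged. At most $2V$ arrivals are of the first kind. The Efron–Stein inequality gives $\operatorname{Var}V\le2\mathbb EV$. The mean squared error is therefore at most
$$\sigma^2\,\frac{\mathbb EV+\operatorname{Var}V}{(\mathbb EV)^2}\le\frac{6\sigma^2}{nq(n)}.$$

*Delay-blind.* Put $g_k=\nabla J(x_k)$. Let $v_k^i$ be the gradient at the parameter held by agent $i$ after reply $k$. Then
$$v_k^i=(1-p_i)v_{k-1}^i+p_ig_k+\zeta_k^i,\qquad Y_{k+1}=\sum_ip_iv_k^i+\xi_{k+1},$$
where $\zeta_k^i=(\mathbf 1\{I_k=i\}-p_i)(g_k-v_{k-1}^i)$, and the second equation defines $\xi_{k+1}$.

The algorithm fixes $x_k$ before arrival $k$. Hence $\zeta_k^i$ and $\xi_k$ are martingale differences. They satisfy $\mathbb E\|\xi_k\|^2\le\sigma^2$ and, for constants $e_i$,
$$\mathbb E\Big\|\sum_ie_i\zeta_k^i\Big\|^2\le4\sigma^2\sum_ip_ie_i^2 .$$
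Let $P_l=\sum_ip_i^2(1-p_i)^l$ be the coefficients of $P$. Unrolling the recursion gives
$$Y_{k+1}-g_0=\sum_{j=1}^kP_{k-j}(g_j-g_0)+\xi_{k+1}+\sum_{j=1}^k\sum_ip_i(1-p_i)^{k-j}\zeta_j^i .$$

Convolving with $w$ replaces $P$ by $b^2$. The coefficients of $b^2$ sum to one, and they fall on replies equal to $x$. The error of (1) is therefore
$$\Big(1-\sum_{l<U}w_l\Big)(\hat g_0-g_0)+\sum_{l<U}w_l\,\xi_{U+1-l}+\sum_{j=1}^U\sum_iw^i_{U-j}\,\zeta_j^i .$$
Here $w^i$ is $w$ convolved with the probability weights $p_i(1-p_i)^l$, so $\|w^i\|_2\le\|w\|_2$.

Since $K_0\ge U\ge n$, the three terms have root mean squares at most $\sigma/\sqrt n+\sigma\|w\|_2$, $\sigma\|w\|_2$, and $2\sigma\|w\|_2$. Lemma A.4 and $1+12\sqrt2<18$ complete the proof. ∎

**The hard function.** Fix integers $m$ and $T$. The ball of radius $12$ in $\mathbb R^m$ contains $2^m$ points at pairwise distance greater than $6$, by comparing volumes for a maximal such set. From these choose $T+1$ disjoint sets of size $M=\lfloor2^m/(T+1)\rfloor$. Draw independent uniform *keys* $u_0,\dots,u_T$, one from each set.

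The parameter is $\theta=(a,y,z_1,\dots,z_T)$, with each block in $\mathbb R^m$. The function will act as a linked list. Placing the address $a$ at $u_{i-1}$ attracts the register $y$ to $u_i$. The new key is then copied into $z_i$, which redirects the address. Every key is read through the same $2m$ coordinates, so one noise distribution can hide them all.

Fix the following smooth functions:

- $\Gamma$ is nonincreasing, equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and has $|\Gamma'|\le2$.
- $h$ is nondecreasing, with $h(r)=r$ for $r\le4$ and $h(r)=5$ for $r\ge8$.
- $\phi(v)=\varphi(\|v\|)$, where $\varphi$ is nondecreasing, vanishes on $[0,12]$, and has slope $1$ on $[13,\infty)$.
- $\psi(v)=e^{-\|v\|^2}$ and $G(v)=\Gamma(\|v\|^2)$.

Moving $v$ toward a key $u$ never decreases $-\phi(v)$, $\psi(v-u)$, or $G(v-u)$. Moreover, there is a universal $c_0\in(0,1/3]$ such that, for $\|v-u\|\ge1$ and $0<\kappa\le1$,
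$$\text{the derivative of }-\phi(v)+\kappa\psi(v-u)\text{ toward }u\text{ is at least }c_0\kappa.\tag{2}$$
Indeed, if $\|v\|>24$, the first term contributes at least $(\|v\|-12)/(\|v\|+12)\ge1/3$. Otherwise $1\le\|v-u\|\le36$, and the second term suffices.

Put
$$h_i=h(\|z_i-u_i\|^2),\qquad H_i=\sum_{j<i}h_j,\qquad\chi_i=\Gamma(H_i)\big(1-\Gamma(h_i/2)\big).$$
Define $F=F_0+F_1$ by
$$F_0=\sum_{i=1}^Tf_i,\qquad f_i=\frac{c_0}{56}\,G(a-u_{i-1})\,\psi(y-u_i),$$
$$F_1=-\phi(a)-\phi(y)-\sum_{i=1}^T\big(\phi(z_i)+h_i\big)+\frac14\sum_{i=1}^T\chi_i\big[\psi(a-u_{i-1})+G(y-u_i)\psi(z_i-u_i)\big].$$

**Lemma A.6.** (Hard function) There is a universal $C_1\ge1$ such that, for all keys:

1. $\nabla F$ and $\nabla^2F$ are $C_1$-Lipschitz, and $\|\nabla F_1\|^2\le C_1T$. Every sum of distinct $f_i$ has gradient norm at most $c_0/8$.
2. $F\le1-\sum_ih_i$, $\sup F\ge0$, and $F(0)\ge-5T$.
3. If $F(\theta)<-C_1$, then $\|\nabla F(\theta)\|\ge1/C_1$.

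*Proof.* *Part 1.* The function $f_i$ and all its derivatives vanish unless $\|a-u_{i-1}\|^2<2$. The function $\chi_i$ and all its derivatives vanish unless $H_i<2<h_i$. At any point, each of these conditions holds for at most one $i$.

The block-separable sums, including $H_i$, have block-diagonal second and third derivatives with bounded blocks. Their gradients have norm at most $C\sqrt T$. Where $H_i<2$, we also have $\|\nabla H_i\|^2=4H_i<8$. The chain rule now bounds the first three derivatives of each gated summand by a universal constant. Finally, $\|\nabla G\|+\|\nabla\psi\|\le7$ gives $\|\nabla f_i\|\le c_0/8$.

*Part 2.* Both $F_0$ and the last term of $F_1$ lie in $[0,1/2]$. This gives the upper bound and the bound at $0$. At $a=y=0$ and $z_i=u_i$, we have $F\ge0$.

*Part 3.* Regard $h_j$ as an independent variable. Then $\partial\chi_j/\partial h_j\le1$, and $\partial\chi_i/\partial h_j\le0$ for $i\ne j$. Hence $\partial F/\partial h_j\le-1/2$.

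Let $i$ be the first index with $\|z_i-u_i\|>2$, or $T+1$ if there is none. For $j<i$, moving $z_j$ toward $u_j$ increases $F$ at rate at least $\|z_j-u_j\|$. Thus $\|\nabla F\|^2\ge H_i$, and we may assume $H_i<1$.

If $i\le T$, then $\chi_i=1$, and (2) applies in one of three ways.

- If $\|a-u_{i-1}\|\ge1$, moving $a$ toward $u_{i-1}$ increases $F$ at rate at least $c_0/4-c_0/8$.
- Otherwise, if $\|y-u_i\|\ge1$, moving $y$ toward $u_i$ increases $F$ at rate at least $c_0^2/56$.
- Otherwise, moving $z_i$ toward $u_i$ increases $F$ at rate at least $c_0/4$.

If $i=T+1$, all the $\chi_j$ vanish. When $a$ or $y$ has norm above $24$, moving it toward the origin increases $F$ at rate at least $1$. Otherwise $F\ge-C_1$, because $\sum_jh_j<1$ and $\phi(z_j)\le C\|z_j-u_j\|^2$. ∎

**The hard oracle.** Fix $\beta\in(0,1/4]$ and $A\ge2m/\beta$. Let $\mathbf e_1,\dots,\mathbf e_{2m}$ be the coordinate vectors of $(a,y)$. For $v$ in their span with $\|v\|\le1/\beta$, define the law
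$$\nu_v(\pm A\mathbf e_l)=\frac1{4m}\pm\frac{v_l}{2A}.$$
It has mean $v$, is affine in $v$, and satisfies
$$\mathrm{KL}(\nu_v\|\nu_0)\le\chi^2(\nu_v\|\nu_0)=2m\|v\|^2/A^2.\tag{3}$$
Writing $[v]$ for a point mass, set
$$\mathcal D(\theta)=\beta\,[\nabla F_1(\theta)/\beta]+(1-\beta)\,\nu_{\nabla F_0(\theta)/(1-\beta)}.\tag{4}$$
This law has mean $\nabla F(\theta)$ and second moment at most $C_1T/\beta+A^2$.

**Lemma A.7.** (Progress) Let $n\ge1$, $T\ge16$, and $m=\lceil100\log(nT)\rceil$. Let the senders $I_k$ be independent, with laws $p^{(k)}$ that may depend on $k$. For an index $\tau$, an agent $j$, and $1\le l\le n$, put
$$Q_l=p^{(\tau+l)}\big(\{j,I_{\tau+1},\dots,I_{\tau+l-1}\}\big),$$
$$W_{\rm aw}=\sum_{l=1}^n\mathbb EQ_l,\qquad W_{\rm bl}=\sum_{l=1}^n\mathbb E[2Q_l^2+6\beta Q_l].$$
Suppose $W_*\le A^2/1000$ for all $\tau$ and $j$. Then for any server of type $*$, with probability at least $0.7$,
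$$F(x_k)\le-2T\quad\text{for all }k\le nT/8 .$$

*Proof.* *Step 1: stages.* Say that $\theta$ *hits* key $i\ge1$ if $a$, $y$, or $z_i$ is within distance $3$ of $u_i$. A point independent of $u_i$ hits it with probability at most $3/M$.

Define $\mathcal D^{(i)}$ by (4) with two changes. Keep only the $f_j$ with $j\le i$ in $F_0$. In $F_1$, replace $h_j$ by $5$ and $G(y-u_j)$ by $0$ for all $j\ge i$, and call the result $F_1^{(i)}$. Then $F_1^{(i)}$ depends only on $u_0,\dots,u_{i-1}$. So $\mathcal D^{(i)}$ depends on $u_i$ only through $f_i$, and not on later keys. It equals $\mathcal D$ at every point that hits no key $j\ge i$.

Consider an ideal process in which replies are assigned stages. The point $x_0$ has stage $1$. If $x_{k-1}$ has stage $i$, then $x_k$ has stage $i+1$ when it hits key $i$, and stage $i$ otherwise. Stage $T+1$ is final. A reply of stage $i$ is answered from $\mathcal D^{(i)}$.

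Call $x_k$ *lucky* if it hits a key whose index exceeds the stage of $x_{k-1}$. Call $x_0$ lucky if it hits any key. The real and ideal processes can be coupled to agree until a lucky reply. In the ideal process, the keys in question have not yet influenced anything. So the probability of a lucky reply with $k\le nT/8$ is at most $3nT^2/M\le0.1$.

*Step 2: a mixture decomposition.* Suppose stage $i\in\{2,\dots,T\}$ starts with reply $\tau$. Condition on the entire history through that reply, on the seed, and on $u_0,\dots,u_{i-1}$. The key $u_i$ is still uniform. Call the stage *short* if one of the next $n$ replies hits $u_i$. To bound this probability, we may keep all these replies in stage $i$.

Number the next arrivals $l=1,\dots,n$. Call an arrival *fresh* if its source is at least $\tau$. Given the earlier senders, arrival $l$ is fresh with probability $Q_l$, where $j=I_\tau$.

For a source $x$ of stage $i'\le i$, let
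$$v^{\rm old}=\sum_{j'\le\min\{i',\,i-1\}}\nabla f_{j'}(x),\qquad v^{\rm new}=\mathbf 1\{i'=i\}\,\nabla f_i(x).$$
Since $\nu$ is affine,
$$\mathcal D^{(i')}(x)=\beta\,[\nabla F_1^{(i')}(x)/\beta]+\beta\,\nu_{v^{\rm old}/\beta}+(1-2\beta)\,\nu_{v^{\rm new}/(1-2\beta)}.$$
We may therefore *mark* each arrival independently with probability $2\beta$. Marked messages come from the first two components, which do not involve $u_i$. Unmarked messages come from the third.

Let $Z$ consist of the marks and the sources of the marked arrivals. For a delay-aware server, include all $n$ senders in $Z$ as well. Let $\mathbb P$ be the joint law of $u_i$, $Z$, and the $n$ messages. Let $\mathbb P_0$ be the same law with $v^{\rm new}$ replaced by $0$.

Given $u_i$, $Z$, and the earlier messages, a marked message has the same law under $\mathbb P$ and $\mathbb P_0$. An unmarked message has law $\nu_0$ under $\mathbb P_0$. Under $\mathbb P$ it has law $\nu_v$ with $\|v\|\le2r_l$, where $r_l$ is the conditional probability that it is fresh. The chain rule and (3) give
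$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\frac{8m}{A^2}\sum_{l=1}^n\mathbb E\big[r_l^2\,\mathbf 1\{l\text{ unmarked}\}\big].\tag{5}$$

*Step 3: the square law.* Since $r_l^2\le r_l$, the sum in (5) is at most $W_{\rm aw}$. We show that for a delay-blind server it is at most $W_{\rm bl}$.

Fix $l$, and condition on $u_i$, all marks, all other senders, and the earlier messages. The sender of arrival $l$ still has law $p=p^{(\tau+l)}$. Let $\mathcal S$ be the set of agents holding a stage-$i$ reply just before this arrival, so that $p(\mathcal S)=Q_l$. Let $\mathcal E$ be the set of agents whose first arrival among $l+1,\dots,n$ exists and is marked.

If arrival $l$ is unmarked, then $Z$ takes the same value for all choices of its sender outside $\mathcal E$. Thus $Z$ reveals at most whether the sender is in $\mathcal E$ and, if so, its identity. By Jensen's inequality, term $l$ of the sum is at most
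$$\mathbb E\Big[p(\mathcal S\cap\mathcal E)+\frac{p(\mathcal S\setminus\mathcal E)^2}{1-p(\mathcal E)}\Big]\le\mathbb E\Big[p(\mathcal S\cap\mathcal E)+2Q_l^2+Q_l\,\mathbf 1\{p(\mathcal E)>\tfrac12\}\Big].$$
The set $\mathcal E$ is independent of $\mathcal S$, and it contains each agent with probability at most $2\beta$. So the first term on the right has mean at most $2\beta\,\mathbb EQ_l$. By Markov's inequality, the third has mean at most $4\beta\,\mathbb EQ_l$. This proves the claim.

*Step 4: counting stages.* Under $\mathbb P_0$ the replies are independent of $u_i$. Hence $\mathbb P_0(\text{short})\le3n/M\le2^{-m/2}$. By data processing, every event $E$ satisfies
$$\mathbb P(E)\log\frac1{\mathbb P_0(E)}\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2 .$$
It follows that $\mathbb P(\text{short})\le24W_*/A^2+2/m\le1/20$. The expected number of short stages is thus at most $T/20$.

Within $nT/8$ replies, at most $T/8$ of the stages $2,\dots,T$ can be completed without being short. Passing stage $T/2$ therefore requires at least $T/2-2-T/8\ge T/4$ short stages. This has probability at most $0.2$.

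Outside this event and the lucky event, no reply hits a key $j>T/2$. Lemma A.6 then gives $F(x_k)\le1-5T/2\le-2T$. ∎

### A.4 Proof of Theorem 5.1 (FOSP)

**Upper bound.** Apply Lemma A.3 with $\kappa=2^{7j/6}$. By Lemma A.5, a call at level $j$ has expected error at most
$$\frac{18\sigma\kappa^{3/2}}{5400\sqrt B}=2^{7j/4}\epsilon_1 .$$

For $j\ge1$, we have $\theta_s=(1-\alpha_j)\theta_{s'}+\alpha_j\widetilde\theta_s$ and $\|\theta_s-\theta_{s'}\|\le2^{-j}\rho$. Expanding the gradients around $\theta_s$ cancels the Hessian terms and leaves
$$\big\|(1-\alpha_j)\nabla J(\theta_{s'})+\alpha_j\nabla J(\widetilde\theta_s)-\nabla J(\theta_s)\big\|\le\frac{L_h4^{-j}\rho^2}{\alpha_j}=2^{-j/8}\epsilon_1 .$$
With $e_s=d_s-\nabla J(\theta_s)$, we obtain $\mathbb E\|e_s\|\le\mathbb E\|e_{s'}\|+2\cdot2^{-j/8}\epsilon_1$. The parent $s'$ has a smaller level than $s$, so
$$\mathbb E\|e_s\|\le\Big(1+2\sum_{j\ge1}2^{-j/8}\Big)\epsilon_1\le24\epsilon_1 .$$

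Smoothness and $L_g\eta\le\epsilon_1$ give
$$J(\theta_{s+1})\ge J(\theta_s)+\eta\|\nabla J(\theta_s)\|-\eta E_s,\qquad E_s=2\|e_s\|+\epsilon_1,\tag{6}$$
where $\mathbb EE_s\le49\epsilon_1$. Summing (6) shows that the output has expected gradient norm at most $\Delta/(\eta S)+49\epsilon_1\le\epsilon/6$. Markov's inequality gives the criterion.

A period of $2^\ell$ steps contains at most $2^j$ steps of level $j$. It uses at most
$$\sum_{j=0}^\ell2^{j+1}n_j\le Cn_*\sum_{j\ge0}2^{-j/6}+2^{\ell+2}\le Cn_*$$
arrivals, because $2^\ell\le CL_g/\sqrt{L_h\epsilon}\le CB\le Cn_*$. There are at most $CR$ periods, and the warm-up doubles the total.

**Lower bound.** Take $\beta=1/4$ for a delay-aware server and $\beta=q_{\rm bl}/4$ for a delay-blind one. For a small universal $c'$, set
$$T=\lfloor c'\min\{R,\beta B\}\rfloor,\quad n=\lceil c'n_*\rceil,\quad\lambda=6C_1\epsilon,\quad r=\frac{\Delta}{6\lambda T},\quad A=\frac{\sigma}{2\lambda}.$$
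Let $J(\theta)=\lambda rF(\theta/r)$. A query $\theta$ is answered by $\lambda$ times a draw from (4) at $\theta/r$.

Since $N\le B^2$, Lemma A.3 gives $\beta\ge B^{-1/3}/8$ and $n_*\le4B^{5/3}$. Hence $m\le C\log B$ and $\beta A\ge cB^{1/6}\ge2m$. We also have $T\ge\max\{16,C_1+1\}$ once $B$ and $R$ exceed a universal constant.

Assumption A.1 holds for small $c'$:

- The initial gap is at most $6\lambda rT=\Delta$.
- The second moment is at most $\lambda^2(C_1c'B+A^2)\le\sigma^2$.
- We have $r\ge6C_1^2\sqrt{\epsilon/L_h}\ge6C_1^2\epsilon/L_g$. So the Lipschitz constants satisfy $C_1\lambda/r\le L_g$ and $C_1\lambda/r^2\le L_h$.

To bound $W_*$, define
$$X=\sum_{i:\,np_i\ge1}p_i+\sum_{l=1}^np_{I_{\tau+l}}\mathbf 1\{np_{I_{\tau+l}}<1\}.$$
Then $Q_l\le X+1/n$, $\mathbb EX=q(n)$, and $\operatorname{Var}X\le q(n)/n$. Therefore
$$\sum_l\mathbb EQ_l\le nq(n)+1,\qquad\sum_l\mathbb EQ_l^2\le2nq(n)^2+4 .$$
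Since $n\le2c'n_*\le n_*$, in both cases
$$W_*\le11c'B+10\le A^2/1000 .$$

Treat the output as one further reply. By Lemma A.7, a server using at most $nT/8-1$ arrivals outputs a point with $F\le-2T$ with probability at least $0.7$. There $\|\nabla J\|\ge\lambda/C_1=6\epsilon$, by Lemma A.6. Averaging over the keys yields a fixed instance on which the server fails. This proves both lower bounds.

Finally, for $N\le\epsilon^{-3.5}$, Lemma A.3 gives
$$q_{\rm bl}B\ge\tfrac12\min\{B,B^{4/3}N^{-1/3}\}=\Omega(\epsilon^{-1.5}).$$
The upper and lower bounds then match. ∎

### A.5 Proof of Theorem 5.2 (Global)

**Upper bound.** Run Algorithm 1 with $\Delta$ replaced by $\Delta'=\epsilon'\log(1+\Delta/\epsilon')$. The count in Appendix A.4 gives the stated number of arrivals.

Let $D_s=J^\star-J(\theta_s)$ and
$$\Phi(D)=\int_0^D\frac{\epsilon'\,dv}{\epsilon'+\min\{v,\Delta_J\}}.$$
This function is concave, with $0\le\Phi'\le1$ and $\Phi(D_0)\le\Delta'$. If $D_s>\epsilon'$, Assumption A.2 gives $\Phi'(D_s)\|\nabla J(\theta_s)\|\ge\epsilon/2$. By concavity and (6),
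$$\Phi(D_{s+1})\le\Phi(D_s)-\frac{\eta\epsilon}2\,\mathbf 1\{D_s>\epsilon'\}+\eta E_s .$$
Summing shows that the output fails with probability at most
$$\frac2\epsilon\Big(\frac{\Delta'}{\eta S}+49\epsilon_1\Big)\le\frac13 .$$

**Lower bound.** Use the instance of Appendix A.4 with $\Delta$ replaced by $6\epsilon'$, so that $\lambda rT=\epsilon'$. Since $\beta B\ge B^{2/3}/8$, we have $T=\Theta(\epsilon'^{-0.5})$.

If $J^\star-J(\theta)>\epsilon'$, then $F(\theta/r)<1-T\le-C_1$. Hence $\|\nabla J(\theta)\|\ge6\epsilon\ge\sqrt{2\mu}\,\Delta_J$, and Assumption A.2 holds. A point with $F\le-2T$ has gap at least $2\epsilon'$. Lemma A.7 gives the claim. ∎

### A.6 Proof of Theorem 5.3 (Fixed Leader)

Put $p=\sqrt{B/N}$. Independently for each $k$, let $I_k=1$ with probability $p$, and otherwise let $I_k=2+(k\bmod(N-1))$. Place the arrivals of agent 1 at times $t_1,2t_1,\dots$. Space the other arrivals evenly within the resulting intervals, preserving their order.

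Use the instance of Appendix A.4 with $\beta=p/4$ and $n=\lceil c'N\rceil$. Since $N\le B^{3/2}$, we have $\beta A\ge cB^{1/4}\ge2m$ and $\beta B\ge B^{3/4}/4$. Hence $T=\Theta(\epsilon^{-1.5})$.

Among $n\le N-1$ consecutive arrivals, only agent 1 can appear twice. So $Q_l\le p$ for all but at most one $l$, and
$$W_{\rm bl}\le4np^2+4\le A^2/1000 .$$
By Lemma A.7, with probability at least $0.7$, none of the first $K=\lfloor nT/8\rfloor$ replies is $\epsilon$-stationary.

By Chebyshev's inequality, with probability at least $0.99$ these $K$ arrivals include at least $pK/2$ from agent 1. They then take time at least
$$t_1pK/2=\Omega(t_1\sqrt N\epsilon^{-2.5}).$$
Averaging over the keys gives a fixed instance.

A delay-aware server can run Algorithm 1 on agent 1 alone. This is the case $N=1$ of Theorem 5.1, and it takes time $\mathcal O(t_1\epsilon^{-3.5})$. ∎
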